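# On the Cost of Weisfeiler–Leman Power on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) match the $k$-dimensional folklore Weisfeiler–Leman test ($k$-FWL) by storing $n^k$ features and sending $n^{k+1}$ messages per layer. Much work has tried to reduce this cost on sparse graphs. We prove that neither exponent can be improved by any equivariant network of order $n^{o(1)}$, even on graphs of maximum degree three and even if only nonzero entries are counted. The bounds are unconditional. They allow arbitrary depth, width and nonlinearities, and input-dependent sparsity patterns. We also determine what matrix multiplication contributes. The exponent $\omega$ attained by Ring-GNN is optimal for its expressive power, while for $k\ge3$ bilinear layers give no saving. Even deciding connectivity requires a hidden tensor with $n^{2-\epsilon}$ nonzero entries.

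## 1 Introduction

The expressive power of a GNN is commonly measured by the pairs of graphs that it separates. Message passing is bounded by color refinement [1, 2], and networks on tuples of nodes reach higher levels of the Weisfeiler–Leman hierarchy [2, 3]. Chen, Villar, Chen and Bruna [4] connected separation with function approximation and used it to order architectures by power. They also introduced Ring-GNN, which multiplies $n\times n$ matrices and has the power of 2-FWL [3, 4, 5]. (In their convention, $k$-FWL is called $(k+1)$-WL.)

The motivation for Ring-GNN was cost. One layer takes $n^{\omega+o(1)}$ operations instead of $n^3$, where $\omega$ is the exponent of matrix multiplication, and [4] suggested that sparsity could bring further savings. This leaves two questions. Can the same power be obtained more cheaply on sparse graphs? Does matrix multiplication also help at higher levels of the hierarchy?

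Many sparse architectures have since been proposed, and several are known to lose power. Such results concern one design at a time. They leave room for a network that uses longer tuples but fewer of them, learns which tuples to keep, or compensates with depth. We rule out all of these possibilities together.

Our main contributions are the following.

- We construct graphs of maximum degree three on which every equivariant network of bounded order that is at least as powerful as $k$-FWL needs $\Omega(n^{k+1})$ nonzero messages in one layer and $\Omega(n^k)$ nonzero entries in one tensor. The dense algorithm attains both bounds.
- We show that Ring-GNN has the optimal exponent even against networks that use the best bilinear algorithm for each sparsity pattern. For $k\ge3$, networks built from pointwise, linear and bilinear layers must store $\Omega(n^{k+1})$ entries.
- We determine the sparse cost of an explicit invariant attached to each connected pattern, and prove a nearly quadratic bound for connectivity and the adjacency spectrum.

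## 2 Related Work

**Sparse higher-order GNNs.** Existing designs restrict aggregation to neighbors [6], retain tuples with few connected components [7, 8], retain nearby pairs [9], or pass messages around marked nodes [10]. Others keep the memory small and aggregate over longer tuples [11]. The closest negative result is that of Zhang et al. [12], who prove that subgraph GNNs and several local variants of 2-FWL are strictly weaker than 2-FWL. Our bounds assume no locality and no particular rule for selecting tuples. Our layers are modeled on the tensor language of Geerts and Reutter [13].

**Complexity of WL and symmetric computation.** The 2-FWL test stabilizes in $O(n)$ rounds [14], and a round can be carried out by randomized matrix multiplication [15]. A recent preprint [16] gives an $n^{\Omega(k)}$ time bound for deciding WL equivalence when $k$ is large. That bound concerns the exact equivalence relation, and a stronger test may be cheaper: on graphs of degree three, isomorphism itself is decidable in polynomial time [17]. Lower bounds for symmetric circuits [18, 19] do cover stronger tests, but they count all gates, including those that are inactive on a sparse input. We count only what is active and obtain exact exponents.

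**Origins of the techniques.** We use the parity gadgets of Cai, Fürer and Immerman [20]. Moving a parity defect away from the inspected nodes follows the game arguments of [21, 22], and our comparison of homomorphism counts follows Roberson [23]. Labeling an object by the values of a set of independent variables is familiar from lower bounds for joins [24]. The new ingredient is a degree-three graph in which such labels force every informative tuple to have a large orbit.

## 3 Equivariant Networks and Their Sparse Cost

**Notation.** Input graphs are simple, undirected and uncolored, with node set $[n]$ and adjacency matrix $A$. A graph is *subcubic* if its maximum degree is at most three. For a tuple $x$, $\mathrm{eq}(x)$ records which of its entries are equal.

**Definition 1.** A *network of order* $r\ge2$ computes tensors $h^0=A,h^1,\dots,h^T$. The tensor $h^j$ is indexed by $[n]^{p_j}$. Layer $j$ chooses $p'\ge0$ with $p_j+p'\le r$ and sets

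$$
m^j(x,y)=\psi_j\big(\mathrm{eq}(x,y),\,h^{i_1}(z_1),\dots,h^{i_a}(z_a)\big),\qquad
h^j(x)=\rho_j\big(\{\!\{m^j(x,y):y\in[n]^{p'}\}\!\}\big).
$$

Here $i_1,\dots,i_a<j$, and each *read* $z_b$ consists of the entries of $(x,y)$ at prescribed positions. The functions $\psi_j,\rho_j$ are arbitrary and take values in sets with a distinguished element $0$. The *degree* of the layer is the number of reads that use a position of $y$. We require $p_T=0$. The network *separates* two graphs if its outputs $h^T$ differ on them.

The whole network, including its depth, may depend on $n$. Pointwise layers have degree 0, the equivariant linear layers of Invariant Graph Networks (IGNs) have degree 1, and matrix multiplication has degree 2. A round of $k$-FWL has degree $k$: it updates a $k$-tuple by substituting a new node into each of its $k$ positions.

**Definition 2.** The *size* of a tensor on a given graph is the number of distinct node sets underlying the tuples at which it is nonzero. The *memory cost* of a network is the largest size of any $h^j$. Its *message cost* is the largest size of any $m^j$. On a pair of graphs, we take the larger of the two costs.

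These conventions favor the network. A feature vector of any length counts once, as do all orderings of a tuple, so networks indexed by sets or paths are covered. Restricting a layer to edges, to nearby nodes, or to a mask computed by earlier layers amounts to letting $\psi_j$ return $0$ elsewhere. We charge nothing for finding out which messages vanish.

## 4 Sparsity Does Not Reduce the Cost of Expressive Power

The theorems of this section are proved in Appendix C.

### 4.1 The Weisfeiler–Leman hierarchy

**Theorem 1.** *Let $\ell>k\ge2$, and let $q\ge2$ be a power of two. There are subcubic graphs $G,H$ on $n=\Theta_k(\ell q^k)$ nodes that are separated by $k$-FWL and have the following property. Put $N=(q/r)^k$. Every network of order $r$ that separates $G$ and $H$ has*

*(a) message cost at least $N^{k+1}$;*

*(b) memory cost at least $N^k$, provided that $\ell>r$;*

*(c) memory cost at least $N^{k+1}$, provided that all its layers have degree less than $k$.*

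For fixed $k$ and $r$, taking $\ell=\max(k,r)+1$ gives $N=\Theta(n)$. If $r=n^{o(1)}$, it gives $N=n^{1-o(1)}$. Parts (a) and (b) are attained by $k$-FWL, and part (c) by IGNs on $(k+1)$-tuples [3]. The bounds apply to a single layer, so additional depth cannot reduce them.

To see the idea, consider $k=2$ and $\ell=3$. We introduce six independent labels with $q$ values each. Each node carries at most two of them, so $n=\Theta(q^2)$. The two graphs differ by a parity defect that can be moved through any region carrying a label that the network is not inspecting. Some nonzero message must therefore involve all six labels. Translating the labels is an automorphism, so this message comes with $\Omega(q^6)=\Omega(n^3)$ nonzero copies.

### 4.2 Individual invariants

Let $B$ be the entrywise fourth power of $(I+A)^L$, where $L=\lceil\log^2 n\rceil$. For a graph $K$, define

$$f_K(G)=\sum_{x\in[n]^{V(K)}}\ \prod_{ij\in E(K)}B_{x_ix_j}.$$

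**Theorem 2.** *Fix $r$ and a connected graph $K$ of treewidth $w\ge1$. For infinitely many $n$, there are subcubic graphs $G,H$ on $n$ nodes with $f_K(G)\ne f_K(H)$ such that every network of order $r$ separating them has message cost $\Omega(n^{w+1})$.*

This is tight. On a subcubic graph, repeated multiplication by $I+A$ has message cost $O(n^2)$, and summing along a tree decomposition of $K$ has message cost $O(n^{w+1})$. Message passing with $k$ marked nodes, followed by pooling over nodes and then over markings, computes $f_{K_{k+1}}$. Its cost $O(n^{k+1})$ is therefore also optimal for its power.

**Theorem 3.** *Fix $r$ and $\epsilon>0$. For infinitely many $n$, there are a disconnected subcubic graph $G$ and a connected subcubic graph $H$ on $n$ nodes, with different adjacency spectra, such that every network of order $r$ separating them has memory cost $\Omega(n^{2-\epsilon})$.*

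Quadratic memory suffices for both connectivity and the spectrum, by taking powers of $A$. Since $f_K$ and the indicator of connectivity are integer-valued, these lower bounds also apply to approximating them with uniform error below $1/2$.

## 5 Ring-GNN and the Role of Matrix Multiplication

Theorem 1(a) shows that any network as powerful as Ring-GNN has $\Omega(n^3)$ nonzero messages. Fast matrix multiplication sums these messages without forming them individually. We now allow every network to do the same.

**Definition 3.** A *contraction* is a real-valued layer

$$h(x)=\sum_y\mu(x)f(z)g(z'),$$

where $\mu,f,g$ are earlier tensors, neither $z$ nor $z'$ repeats a position, and each position of $(x,y)$ occurs in at least two of $x,z,z'$. On a given graph, consider the bilinear map that takes arbitrary arrays supported on the nonzero entries of $f$ and $g$, and returns $\sum_y f(z)g(z')$ at those $x$ with $\mu(x)\ne0$. The *bilinear cost* of the contraction is the tensor rank of this map. The bilinear cost of any other layer is the size of its message tensor.

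Thus a contraction may use the best bilinear algorithm for the sparsity patterns of its inputs and its requested outputs. A position occurring in only one of $x,z,z'$ can be handled by a separate pooling or broadcasting layer.

**Theorem 4.** *Let $G,H$ be the graphs of Theorem 1 with $k=2$, $\ell=3$ and $q\ge r$. Every network of order $r$ separating them has a layer of bilinear cost at least $(q/r)^{2\omega}$ on one of them. For fixed $r$, this is $\Omega(n^\omega)$.*

The proof is in Appendix D. These graphs are separated by $f_{K_3}=\operatorname{tr}(B^3)$, which needs only $O(\log\log n)$ matrix products. Dense matrix multiplication is therefore optimal on them up to a factor $n^{o(1)}$, and it is polynomially cheaper than evaluating the nonzero messages of any separating network of bounded order.

Theorem 1(c) shows that this advantage does not extend up the hierarchy.

**Corollary 1.** *Fix $k\ge3$ and $r$. A network of order $r$ made of pointwise layers, equivariant linear layers and contractions has memory cost $\Omega(n^{k+1})$ if it separates the graphs of Theorem 1 with $\ell=k+1$.*

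| Power to be matched | Memory | Messages | With contractions |
|---|---|---|---|
| Ring-GNN $\equiv$ 2-FWL | $n^2$ | $n^3$ | $n^{\omega+o(1)}$ |
| $k$-FWL, $k\ge3$ | $n^k$ | $n^{k+1}$ | $n^{k+1}$ |

*Table 1: Optimal worst-case cost per layer on subcubic graphs. The last column concerns networks of pointwise layers, linear layers and contractions, and counts both stored entries and bilinear cost.*

## 6 Conclusions

For equivariant networks of bounded order, graphs of degree three are as costly as arbitrary graphs at every level $k\ge2$ of the hierarchy. Matrix multiplication gives a polynomial saving at the level of Ring-GNN and at no higher level.

These are worst-case bounds for the model of Definition 1. They do not cover networks that break symmetry with node identifiers, where message passing can be universal [25], or networks that create units for polynomially large clusters of nodes. It remains open how much such pooling can save while preserving equivariance. It is also open whether near-linear cost is possible on graph classes that exclude a fixed minor.

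## A The Hard Graphs

### A.1 Construction

A *base* consists of a finite set $C$ of *cells*, a connected loopless multigraph $F$ of minimum degree at least two, and a *tag* $\tau(\lambda)\subseteq C$ for each vertex or edge $\lambda$ of $F$. All vertex tags have the same size $t$, and $\tau(e)\subsetneq\tau(v)$ whenever the edge $e$ is incident with $v$.

We call the vertices and edges of $F$ *locations*, and incident pairs $(v,e)$ *flags*. The word *node* is reserved for the graphs built below. Let $E_v$ be the space of binary vectors of even weight indexed by the edges at $v$.

Fix a power of two $q\ge2$ and a function $s$ from flags to $\mathbb F_2$. The nodes of the graph $G_s$ form a disjoint union of *sheets*. Each sheet is a copy of a product $U\times E$, where $U=\prod_c\mathbb Z/d_c$ with $d_c\mid q$, and $E$ is a vector space over $\mathbb F_2$. We call the two coordinates of a node its *label* and its *parity*. To *join* two sheets along a map is to connect each node of the first to its image.

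1. **Cores, located at $v$.** For each flag $(v,e)$, take a sheet $(\mathbb Z/q)^{\tau(v)}\times E_v$. Arrange the sheets of $v$ in a row and join consecutive ones along the identity.

2. **Parity towers, located at $v$.** For each flag $(v,e)$, factor the surjection $E_v\to\mathbb F_2$, $\xi\mapsto\xi_e$, into linear surjections with kernels of size two. Starting from the core sheet of $(v,e)$, join one new sheet along each factor, keeping the label unchanged. The last sheet is $(\mathbb Z/q)^{\tau(v)}\times\mathbb F_2$. If $v$ has degree two, this is the core sheet itself.

3. **Label towers, located at $e$.** For each flag $(v,e)$, start with a new sheet $(\mathbb Z/q)^{\tau(v)}\times\mathbb F_2$. Repeatedly join a new sheet along the reduction map that halves the modulus of one cell of $\tau(v)\setminus\tau(e)$, keeping the parity unchanged. Stop at $(\mathbb Z/q)^{\tau(e)}\times\mathbb F_2$. Join the last sheets of the two towers at $e$ along the identity.

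4. **Flags.** Join the last sheet of the parity tower of $(v,e)$ to the first sheet of its label tower along $(u,b)\mapsto(u,b+s(v,e))$.

A core node has at most two neighbors in its row and one outside it. Any other node has at most two neighbors in the preceding sheet and one in the following sheet. Hence $G_s$ is subcubic. Sheet sizes halve along each tower, so

$$n=\Theta(|V(F)|\,q^t),$$

with constants depending only on the maximum degree of $F$. The node set does not depend on $s$. Note that **a node located at $\lambda$ stores each cell of $\tau(\lambda)$ with the full modulus $q$.**

Set $G=G_0$ and $H=G_{s_0}$, where $s_0$ is the indicator of one flag. For a tuple $x$ of nodes, let $P(x)$ be the union of the tags of their locations.

### A.2 Three properties

**Lemma 1.** *If a tensor $h^j$ or $m^j$ of a network of order $r$ is nonzero at $x$ on $G$ or $H$, then its size on that graph is at least $(q/r)^{|P(x)|}$.*

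*Proof.* The group $(\mathbb Z/q)^C$ acts on each sheet by translating labels. All joining maps commute with this action, so it acts by automorphisms. By equivariance, the tensor is nonzero at every translate of $x$.

Let $X$ be the node set of $x$, and suppose that $g$ stabilizes $X$. For $c\in P(x)$, choose a node of $X$ that stores $c$ modulo $q$. Its image is one of at most $r$ nodes and determines $g_c$. The stabilizer therefore has at most $r^{|P(x)|}q^{|C|-|P(x)|}$ elements, and the bound on the orbit of $X$ follows. ∎

For a vertex $v$ of $F$, let $\Phi_v$ be the set of location-preserving permutations of the nodes that are isomorphisms $G_s\to H$, where $s$ is the indicator of some flag at $v$.

**Lemma 2.** *Each $\Phi_v$ is nonempty, and every $\varphi\in\Phi_v$ has the following properties.*

*(i) If neither of the nodes $i,j$ is located at $v$, then $A_G(i,j)=A_H(\varphi i,\varphi j)$.*

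*(ii) For each path from $v$ to $v'$ in $F$, some $\varphi'\in\Phi_{v'}$ agrees with $\varphi$ on all nodes not located at a vertex or edge of the path.*

*Proof.* If $s$ is the indicator of a flag at $v$, then $G_s$ and $G$ differ only in edges with an endpoint located at $v$. This gives (i).

For (ii), we use two kinds of moves. Given distinct edges $e,e'$ at a vertex $u$, add the image of $\mathbf 1_e+\mathbf 1_{e'}\in E_u$ to the parity of each node located at $u$. This is an isomorphism $G_s\to G_{s'}$, where $s'$ differs from $s$ exactly at $(u,e)$ and $(u,e')$. Similarly, flipping the parity of each node located at an edge changes $s$ exactly at the two flags of that edge.

These moves are involutions, and they carry the single nonzero flag along the path to a flag at $v'$. Composing $\varphi$ with them proves (ii). The identity belongs to one of the sets $\Phi_v$ and $F$ is connected, so all of them are nonempty. ∎

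**Lemma 3.** *We have $\hom(M,G)\ge\hom(M,H)$ for every multigraph $M$. The inequality is strict for a simple subdivision $F'$ of $F$ whose paths have length $O(\log q)$, with a constant depending on $t$ and the maximum degree of $F$.*

*Proof.* Forgetting parities maps both graphs onto the same graph $\Lambda$, whose nodes are pairs consisting of a sheet and a label. Over each edge of $\Lambda$, adjacency in $G_s$ is an affine condition on the two parities. Its linear part does not depend on $s$, and it is homogeneous when $s=0$.

The lifts of a homomorphism $M\to\Lambda$ to $G$ are therefore the solutions of a homogeneous linear system. Its lifts to $H$ solve a system with the same linear part, so they are either equally numerous or absent. Summing over homomorphisms to $\Lambda$ proves the inequality.

For strictness, map each vertex $v$ of $F$ to the zero label in its first core sheet. Subdivide each edge $e=vv'$ so that it follows the zero labels along the core of $v$, through the towers of $(v,e)$ and $(v',e)$, and along the core of $v'$. A lift to $H$ would give vectors $\xi^v\in E_v$ with

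$$\xi^v_e+\xi^{v'}_e=s_0(v,e)+s_0(v',e)\qquad\text{for each }e=vv'.$$

Summing over all edges gives $0=1$. So this homomorphism has a lift to $G$ and none to $H$. ∎

## B A Criterion for Indistinguishability

For $P\subseteq C$, a location is *$P$-free* if its tag is not contained in $P$. A path is $P$-free if all its vertices and edges are. No node of a tuple $x$ lies at a $P(x)$-free location.

**Definition 4.** A *refuge* consists of a family of subsets of $C$, called *cheap*, that is closed under taking subsets and contains all tags, together with a nonempty set $S(P)$ of $P$-free vertices for each cheap $P$. We require that

- any two vertices of $S(P)$ are joined by a $P$-free path;
- $S(P')\subseteq S(P)$ whenever $P\subseteq P'$ are cheap.

A tuple $x$ is *cheap* if $P(x)$ is cheap, and *expensive* otherwise. This depends only on the locations of its entries.

**Lemma 4.** *Given a refuge, a network does not separate $G$ and $H$ if both of the following hold.*

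*1. Each tensor $h^j$, $j\ge1$, takes a single value on all expensive tuples, the same in both graphs.*

*2. For each layer and each $(x,y)$ with $x$ cheap, either*

- *(α) the message is zero in both graphs at every tuple with the same sequence of locations as $(x,y)$; or*
- *(β) some vertex lies in $S(P(x))$ and in $S(P(z))$ for every cheap read $z$.*

*Proof.* Adjacent nodes have equal or incident locations, so they form a cheap pair. Condition 1 thus also holds for $h^0=A$. We prove by induction on $j$ that

$$h^j_G(x)=h^j_H(\varphi x)\qquad\text{for all cheap }x,\ \ v\in S(P(x)),\ \ \varphi\in\Phi_v.\tag{1}$$

For $j=0$, this is Lemma 2(i).

For $j\ge1$, fix $x,v,\varphi$, and partition the tuples $y$ according to their sequences of locations. It suffices to show for each part $Y$ that

$$\{\!\{m^j_G(x,y):y\in Y\}\!\}=\{\!\{m^j_H(\varphi x,y):y\in Y\}\!\}.\tag{2}$$

Conditions (α) and (β) depend only on locations. Under (α), both multisets consist of $|Y|$ zeros.

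Under (β), let $v'$ be the vertex provided, which we choose once for all of $Y$. A $P(x)$-free path joins $v$ to $v'$, and no node of $x$ is located on it. Lemma 2(ii) gives $\varphi'\in\Phi_{v'}$ with $\varphi'x=\varphi x$.

For each read $z$ of an earlier tensor $h^i$, we have $h^i_G(z)=h^i_H(\varphi'z)$. This follows from the induction hypothesis if $z$ is cheap, and from condition 1 otherwise. Since $\varphi'$ also preserves equality patterns,

$$m^j_G(x,y)=m^j_H(\varphi x,\varphi'y).$$

The map $y\mapsto\varphi'y$ permutes $Y$. This proves (2), and hence (1). Applying (1) to the empty tuple shows that the outputs agree. ∎

**Lemma 5.** *Given a refuge, every network separating $G$ and $H$ has a nonzero message at an expensive tuple on one of them.*

*Proof.* Suppose not. If $x$ is expensive, then so is every $(x,y)$. Hence $h^j(x)$ is the value of $\rho_j$ on $n^{p'}$ zeros, which gives condition 1 of Lemma 4.

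If $(x,y)$ is expensive, then (α) holds. If it is cheap, any vertex of $S(P(x,y))$ satisfies (β). Lemma 4 gives a contradiction. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

**The base.** Divide $k\ell$ cells into a sequence of $\ell$ *blocks* of size $k$. A *window* is a union of $k+1$ consecutive blocks. The vertices of $F$ are the $k$-element sets $J$ of cells that are contained in a window, and $\tau(J)=J$. In particular, each block is a vertex. If $J$ is not a block, then for each $c\in J$ we add an edge with tag $\{c\}$ from $J$ to the block containing $c$.

This base has $t=k$, has $\Theta_k(\ell)$ vertices, and has maximum degree bounded in terms of $k$. Hence $n=\Theta_k(\ell q^k)$. It also has the following property.

> (∗) If $c,c'\notin P$ lie in a common window, then any vertices $J\ni c$ and $J'\ni c'$ are joined by a $P$-free path.

Indeed, choose a vertex $J''$ containing both cells, which is possible because $k\ge2$. Pass from $J$ to the block of $c$, then to $J''$, then to the block of $c'$, and then to $J'$. Each step is trivial or uses an edge tagged $\{c\}$ or $\{c'\}$.

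**Separation by $k$-FWL.** Form a path of bags, each consisting of $k+1$ consecutive blocks. For each other vertex $J$, attach a bag containing $J$ and its at most $k$ neighbors. This shows that $F$ has treewidth at most $k$. Since $k\ge2$, so does its subdivision $F'$.

Graphs not separated by $k$-FWL have equal homomorphism counts from all graphs of treewidth at most $k$ [26]. By Lemma 3, $k$-FWL separates $G$ and $H$.

**Part (a).** Let $C_0$ be the first window. Declare $P$ cheap if $C_0\not\subseteq P$, and let $S(P)$ consist of the $P$-free vertices $J\subseteq C_0$. By (∗), this is a refuge. Lemma 5 gives a nonzero message at a tuple with

$$C_0\subseteq P(x,y).\tag{3}$$

Since $|C_0|=k(k+1)$, Lemma 1 shows that the message cost is at least $N^{k+1}$.

**Part (b).** Now declare $P$ cheap if $|P|<k^2$, and let $S(P)$ consist of all $P$-free vertices. A cheap set contains at most $k-1$ blocks. Hence two successive $P$-free blocks lie in a common window, and (∗) shows that this is a refuge.

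Suppose that every $h^j$ vanishes on expensive tuples in both graphs, so that condition 1 of Lemma 4 holds. Each tuple $(x,y)$ has $|P(x,y)|\le kr<k\ell$, so some block is $P(x,y)$-free. This block satisfies (β), and the network does not separate the graphs.

A separating network therefore has a nonzero entry $h^j(x)$ with $|P(x)|\ge k^2$. Lemma 1 gives memory cost at least $N^k$.

**Part (c).** Use the refuge of part (a), and again suppose that every $h^j$ vanishes on expensive tuples. Consider $(x,y)$ with $x$ cheap. Choose a cell of $C_0\setminus P(x)$. For each cheap read $z$ that uses a position of $y$, also choose a cell of $C_0\setminus P(z)$.

The layer has degree less than $k$, so we have chosen at most $k$ cells. Some vertex $J\subseteq C_0$ contains them all. Every other cheap read lies within $x$, so $J$ satisfies (β). By Lemma 4, the network does not separate the graphs.

A separating network therefore has a nonzero entry $h^j(x)$ with $C_0\subseteq P(x)$. Lemma 1 gives memory cost at least $N^{k+1}$. ∎

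### C.2 Proof of Theorem 2

Give each vertex of $K$ its own block of two cells. The vertices of $F$ are the blocks and the pairs $\{c,c'\}$ whose cells lie in blocks adjacent in $K$. Each vertex is its own tag. Join $\{c,c'\}$ to the two corresponding blocks by edges tagged $\{c\}$ and $\{c'\}$. Thus $F$ replaces each edge of $K$ by four paths of length two, and $n=\Theta_K(q^2)$.

Expanding $(I+A)^L$ writes $f_K$ as a nonnegative combination of homomorphism counts from multigraphs. For large $q$, the subdivision $F'$ of Lemma 3 has a positive coefficient, since its paths between blocks have length $O_K(\log q)\le L$. Lemma 3 gives $f_K(G)>f_K(H)$.

By the theorem of Seymour and Thomas [27], one can assign to each $X\subseteq V(K)$ with $|X|\le w$ a component $\beta(X)$ of $K-X$ such that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Let $X(P)$ be the set of vertices of $K$ whose blocks are contained in $P$. Declare $P$ cheap if $|X(P)|\le w$, and let $S(P)$ consist of the blocks in $\beta(X(P))$.

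Two $P$-free blocks that are adjacent in $K$ contain cells $c,c'\notin P$, and the path through $\{c,c'\}$ is $P$-free. So this is a refuge. An expensive tuple $x$ has $|P(x)|\ge2(w+1)$. Lemmas 5 and 1 give message cost at least $(q/r)^{2(w+1)}=\Omega(n^{w+1})$. ∎

### C.3 Proof of Theorem 3

Choose $t\ge3$ with $2/t\le\epsilon$, and put $\ell=t(r+2)$ and $C=\mathbb Z/\ell$. Let $F$ be the cycle with vertices $v_i$ and edges $e_i=v_iv_{i+1}$, tagged by

$$\tau(v_i)=\{i,\dots,i+t-1\},\qquad \tau(e_i)=\{i+1,\dots,i+t-1\}.$$

Then $n=\Theta(q^t)$ for fixed $r$ and $t$.

**Connectivity.** We first check that the graph $\Lambda$ from Lemma 3 is connected. Each $g\in(\mathbb Z/q)^C$ determines one label in every sheet. These labels form a connected subgraph $\Lambda_g$, and the subgraphs $\Lambda_g$ cover $\Lambda$. If $g$ and $g'$ differ only at a cell $c$, then $\Lambda_g$ and $\Lambda_{g'}$ meet in the core of any vertex whose tag omits $c$. Hence $\Lambda$ is connected.

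Every parity space is $\mathbb F_2$ here, so $G$ consists of two disjoint copies of $\Lambda$. The graph $H$ is a double cover of $\Lambda$ in which one trip around the base cycle flips the parity. It is therefore connected. By the Perron–Frobenius theorem, the largest adjacency eigenvalue has multiplicity two in $G$ and one in $H$.

**The lower bound.** Declare $P$ cheap if $|P|\le2t-3$, and let $S(P)$ consist of all $P$-free vertices. Any two tags contained in a cheap $P$ intersect, since each has at least $t-1$ cells. They therefore lie in a single maximal interval of $P$. The locations whose tags lie in this interval form an arc of the cycle, so the $P$-free locations form the complementary arc, or the whole cycle. Thus we have a refuge.

Every tuple $(x,y)$ has $|P(x,y)|\le tr<\ell$. Some vertex is therefore $P(x,y)$-free, and it satisfies (β) whenever $x$ is cheap. By Lemma 4, a separating network has a nonzero entry $h^j(x)$ with $|P(x)|\ge2t-2$. Lemma 1 gives memory cost at least

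$$(q/r)^{2t-2}=\Omega(n^{2-2/t}).\qquad∎$$

## D Proof of Theorem 4

By (3), some layer has a nonzero message on $G$ or $H$ at a tuple $(x,y)$ for which $P(x,y)$ contains all six cells. If this layer is not a contraction, Lemma 1 gives cost at least $(q/r)^6\ge(q/r)^{2\omega}$.

Suppose that it is a contraction, and write $(z_1,z_2,z_3)=(x,z,z')$. The entries $\mu(z_1)$, $f(z_2)$ and $g(z_3)$ are nonzero. By equivariance, so are the entries at all their translates.

The tensor of the bilinear map in Definition 3 is indexed by triples of tuples from the supports of $\mu$, $f$ and $g$. Its coefficient is $1$ if the three tuples agree at all shared positions, and $0$ otherwise. For $u_1,u_2,u_3\in(\mathbb Z/q)^C$, let $\mathcal T(u_1,u_2,u_3)$ be its coefficient at the translates $(u_1z_1,u_2z_2,u_3z_3)$. Deleting or repeating slices does not increase rank, so the cost of the layer is at least $\operatorname{rank}\mathcal T$.

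Let $d_{ij}(c)$ be the largest modulus with which the cell $c$ is stored by a node at a position shared by $z_i$ and $z_j$. Set $d_{ij}(c)=1$ if there is no such node. Then $\mathcal T=\bigotimes_{c\in C}\mathcal T_c$, where

$$\mathcal T_c(a_1,a_2,a_3)=\prod_{i<j}\mathbf 1\big[a_i\equiv a_j\pmod{d_{ij}(c)}\big],\qquad a_1,a_2,a_3\in\mathbb Z/q.$$

For each $c$, some node of $(x,y)$ stores $c$ modulo $q$, and its position is shared. Hence $d_{ij}(c)=q$ for some pair $i,j$. Summing $\mathcal T_c$ over the remaining argument gives a positive multiple of the $q\times q$ identity matrix in the arguments $i,j$.

Do this for all six cells. These summations are linear maps on the three factors, so they do not increase rank. The result is a positive multiple of the tensor for multiplying a $q^{b_1}\times q^{b_2}$ matrix by a $q^{b_2}\times q^{b_3}$ matrix, where $b_1+b_2+b_3=6$.

Multiplication of an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix has rank at least $(n_1n_2n_3)^{\omega/3}$ [28, Chapter 15]. The cost of the layer is therefore at least $q^{2\omega}$. ∎
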